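# Euler Characteristic of a Manifold from Sparse Local Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of local sampling on a manifold assumes that each neighborhood receives many sample points. A $q$-dimensional manifold of volume $V$, measured at its regularity scale, then needs a sample much larger than $V$. We study the opposite regime, in which almost all neighborhoods are empty. If uniformly sampled points are observed with their tangent spaces, we prove that the Euler characteristic per unit volume of a closed manifold can be estimated consistently if and only if the sample size is of larger order than $V^{q/(q+2)}$. This holds in every even dimension and every codimension. We also find the exact thresholds for all Lipschitz–Killing curvature integrals of positive order, and for the intrinsic volumes of a solid sampled on its boundary with normals. If only the points of a hypersurface are observed, the sample complexity of the Euler characteristic lies between $V^{q/(q+2)}$ and $V^{(q+2)/(q+4)}$. For $q\ge4$, no neighborhood in such a sample has enough points to span a tangent space. The lower bounds use two mixtures of ellipsoids with different mean numbers of components and identical statistics of all groups of at most $q/2$ points.

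**Keywords:** Manifold Learning, Local Sampling, Euler Characteristic, Sample Complexity

## Introduction

High-dimensional data are often modeled as a sample from an unknown manifold $\mathbb X\subset\mathbb R^p$ of small dimension $q$. Most procedures for such data first describe small neighborhoods of the sample points and then combine these descriptions. Yanovich (2016) studied the first step. He proved limit theorems and large deviation bounds for the number of points in a ball of radius $\varepsilon$, assuming that the sample size $N$ satisfies $N\varepsilon^q\to\infty$.

This assumption is expensive. Take as the unit of length the scale below which the manifold is nearly flat, and let $V$ be its volume in these units. Then the assumption forces $N\gg V$, and $V$ typically grows exponentially with $q$. Niyogi *et al.* (2008) showed that $N$ of order $V\log V$ suffices to recover the homology, and hence the Euler characteristic. Balakrishnan *et al.* (2013) showed that exact recovery of homology requires this order.

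Some information survives when $N\ll V$. Close pairs of points appear at $N\asymp V^{1/2}$, and Grillet and Souto (2022) used them to estimate the dimension at that sample size. In general, a point with $r$ neighbors first appears at $N\asymp V^{r/(r+1)}$. This leads to the question of the present paper: how many neighbors are needed to see curvature and topology?

Close pairs detect one combination of extrinsic curvatures (Karp and Pinsky, 1989). Hayashi *et al.* (2026) recovered the Euler characteristic of a fixed surface from counts of three-vertex subgraphs. In higher dimension, the published methods known to us either cover the manifold (Bobrowski and Mukherjee, 2015) or fit polynomials in well-filled neighborhoods (Aamari and Levrard, 2019).

The Gauss–Bonnet integrand involves all $q$ tangent directions, so one might expect to need at least $q$ neighbors. We prove that half as many suffice. With observed tangent spaces, exactly $q/2$ neighbors are needed, and the lower bound holds against all estimators. For hypersurfaces observed without tangent spaces, at most one more neighbor is needed.

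The paper has the following structure. Section Curvature Estimation Problem defines the quantities to be estimated, and Section Results Description explains the results informally. Sections Data Model and Main Results give the assumptions and the statements. The tools are collected in Section Some Definitions and Lemmas and applied in Section Proof of Main Theorems. Section Conclusion lists what remains open. Appendix A recalls classical formulas, and Appendix B proves the lemmas.

## Curvature Estimation Problem

### Curvature Integrals

Let $\mathbb X\subset\mathbb R^p$ be a closed $q$-dimensional submanifold. Write $T_X$ for its tangent space at $X$, $P_X$ for the orthogonal projector onto $T_X$, $II_X$ for the second fundamental form, and $H_X=\operatorname{tr}II_X$. Integrals $dX$ are taken with respect to Riemannian volume.

A normal vector $\xi$ defines the symmetric form $S_\xi=\langle II_X,\xi\rangle$ on $T_X$. Let $\sigma_l(S)$ be the $l$-th elementary symmetric function of the eigenvalues of $S$. The Lipschitz–Killing curvature integrals are

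$$K_{2j}(\mathbb X)=\int_{\mathbb X}\mathbb E\,\sigma_{2j}(S_\xi)\,dX,\qquad 1\le j\le q/2, \tag{1}$$

where $\xi$ is a standard Gaussian vector in $T_X^\perp$. They depend only on the intrinsic metric (Weyl, 1939). The number $2K_2$ is the total scalar curvature. For even $q$, the number $(2\pi)^{-q/2}K_q$ is the Euler characteristic $\chi(\mathbb X)$.

If $\mathbb X$ bounds a compact solid $\Omega\subset\mathbb R^{q+1}$ with outer unit normal $n$, put $S_X=dn_X$ and

$$W_l(\mathbb X)=\int_{\mathbb X}\sigma_l(S_X)\,dX,\qquad 1\le l\le q. \tag{2}$$

Up to a positive constant, $W_l$ is the intrinsic volume of $\Omega$ of index $q-l$. In particular, $W_q$ is a multiple of $\chi(\Omega)$.

### Sample Complexity

Under the assumptions below, all these quantities are $O(V)$, so we measure the error on the scale $V$. For a functional $T$, let $N(T,\delta,V)$ be the least sample size for which some estimator satisfies

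$$P\big(|\hat T-T(\mathbb X)|>\delta V\big)\le 1/4$$

for every manifold in the model. Estimators may be randomized and may depend on $q,\delta,V$.

## Results Description

### Data Model

The manifold is closed, has bounded geometry, and has volume comparable to $V$. The sample is uniform. We consider three kinds of observation: points alone, points with tangent spaces, and boundary points of a solid with outer normals. The second kind is a sample from the tangent bundle, the object studied by Bernstein and Kuleshov (2012). The third is the oriented point cloud used in surface reconstruction.

### Main Results

For each fixed small $\delta$, the sample complexity has the following order.

| Observation | Functional | Sample complexity |
|---|---|---|
| Points and tangent spaces, any $p$ | $K_{2j}$ | exactly $V^{j/(j+1)}$ |
| Points and outer normals | $W_l$ | exactly $V^{r/(r+1)}$, $r=\lceil l/2\rceil$ |
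| Points, $p=q+1$ | $K_{2j}$ | between $V^{j/(j+1)}$ and $V^{(j+1)/(j+2)}$ |
| Points, any $p$ | $K_{2j}$ | between $V^{j/(j+1)}$ and $V^{(2j+1)/(2j+2)}$ |

The factor one half comes from a rank count. A neighbor in direction $v$, observed with its tangent space, reveals the vector $Sv$. So $r$ neighbors reveal $\operatorname{tr}(SA)$ for certain symmetric matrices $A$ of rank $2r$. Without tangent spaces, the same vector enters through the volume element, which contains $\|Sv\|^2$. The second-order bias of the neighborhood count therefore supplies much of the missing information.

The lower bound reverses this count. After a normalization, a statistic of $m$ points on the ellipsoid $\{z:\|Bz\|=1\}$ is an integral of functions that depend on $B$ through $m-1$ vectors and $m$ covectors. It is therefore annihilated by all minors of $\partial/\partial B$ of size at least $2m$. The integral $W_l$, normalized in the same way, is not annihilated by the minors of size $l+1$.

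Several ideas are borrowed. Determinantal differential operators go back to Cayley and Capelli (see Caracciolo *et al.*, 2013), and John (1938) used such an operator to describe the range of an integral transform. Mixtures of spheroids with identical observable statistics appear in stereology (Cruz-Orive, 1976). Klusowski and Wu (2020) derived lower bounds for sampled graphs by matching the statistics of small subgraphs.

## Data Model

We assume the following about the manifold.

**M1.** $\mathbb X\subset\mathbb R^p$ is a compact $C^3$ submanifold without boundary, of known dimension $q<p$. It need not be connected.

**M2.** The reach of $\mathbb X$ is at least 1.

**M3.** For each $X\in\mathbb X$ there is a map $f_X$ from the ball of radius $1/4$ in $T_X$ to $T_X^\perp$, with $f_X(0)=0$ and $Df_X(0)=0$. Its second and third derivatives have norm at most 1. The graph $\{X+v+f_X(v)\}$ lies in $\mathbb X$ and contains all points of $\mathbb X$ at distance less than $1/4$ from $X$.

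**M4.** $V/2\le\operatorname{vol}\mathbb X\le V$.

*Note 1. Every manifold satisfying M1 satisfies M2 and M3 after a dilation. If a manifold of unit volume has to be dilated by $1/\tau$, then $V\asymp\tau^{-q}$.*

We assume the following about the sample.

**S1.** $X_1,\dots,X_N$ are independent and uniformly distributed on $\mathbb X$.

The observation is of one of three kinds.

**O1.** The points $X_i$.

**O2.** The pairs $(X_i,T_{X_i})$.

**O3.** The pairs $(X_i,n(X_i))$, where $p=q+1$ and $\mathbb X=\partial\Omega$.

*Note 2. Suppose instead that the density lies between two known positive multiples of $1/V$ and that its values at the sample points are known. Rejection sampling reduces this case to S1, so the upper bounds remain valid.*

## Main Results

Assume M1–M4 and S1. The positive constants $c$ and $\delta_0$ depend only on $q$. The constant $C_\delta$ depends only on $q$, $\delta$ and the functional. The statements hold for $0<\delta\le\delta_0$ and $V\ge V_0(q,\delta)$. No constant depends on $p$.

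**Theorem 1. (points with tangent spaces).** Under O2, for every $p>q$ and $1\le j\le q/2$,

$$c\,\delta^{-1/(j+1)}\,V^{j/(j+1)}\le N(K_{2j},\delta,V)\le C_\delta\,V^{j/(j+1)}.$$

**Corollary 1.** Let $q$ be even, $V\to\infty$ and $N=N(V)$. Under O2, the ratio $\chi(\mathbb X)/V$ has a uniformly consistent estimator if and only if $N/V^{q/(q+2)}\to\infty$.

**Theorem 2. (points with outer normals).** Under O3, for $1\le l\le q$ and $r=\lceil l/2\rceil$,

$$c\,\delta^{-1/(r+1)}\,V^{r/(r+1)}\le N(W_l,\delta,V)\le C_\delta\,V^{r/(r+1)}.$$

The upper bound with $r=\lceil q/2\rceil$ holds for the integral of every continuous symmetric function of the principal curvatures. Thus none of these integrals needs a sample of larger order than $\chi(\Omega)$ does.

**Theorem 3. (points only).** Under O1, for $1\le j\le q/2$, the lower bound of Theorem 1 holds, and

$$N(K_{2j},\delta,V)\le\begin{cases}C_\delta\,V^{(j+1)/(j+2)},&p=q+1,\\ C_\delta\,V^{(2j+1)/(2j+2)},&p\text{ arbitrary}.\end{cases}$$

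The estimators use only the distances between sample points.

**Corollary 2.** Let $q\ge4$ be even and $p=q+1$. Then $N=\lceil C_\delta V^{(q+2)/(q+4)}\rceil$ points suffice to estimate $\chi(\mathbb X)$ within $\delta V$. Yet, with probability tending to one as $V\to\infty$, the local covariance matrix of radius $1/8$ has rank less than $q$ at every sample point.

The lower bounds follow from an exact identity. For a $(q+1)\times(q+1)$ matrix $B$ with $\det B>0$, let $E_B=\{z:\|Bz\|=1\}$. For a bounded Borel function $F$, define the $m$-point statistic

$$Z_m(B,F)=\int_{(E_B)^m}F\big(z_2-z_1,\dots,z_m-z_1;\,n(z_1),\dots,n(z_m)\big)\,dz_1\cdots dz_m. \tag{3}$$

**Theorem 4. (indistinguishable mixtures of ellipsoids).** For $1\le l\le q$ there is a finite signed measure $\nu$, with compact support in $\{\det B>0\}$, such that

$$\int W_l(E_B)\,\nu(dB)>0,\qquad \int Z_m(B,F)\,\nu(dB)=0$$

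for all $1\le m\le\lceil l/2\rceil$ and all $F$.

## Some Definitions and Lemmas

The lemmas of this section are proved in Appendix B.

### Local Linearization

**Lemma 1.** Let $Y=X+\varepsilon u+f_X(\varepsilon u)$, with $u,w$ in a fixed bounded subset of $T_X$. As $\varepsilon\to0$, uniformly over the model,

$$(Y-X)/\varepsilon=u+\tfrac\varepsilon2II_X(u,u)+O(\varepsilon^2), \tag{4}$$

$$dY=\varepsilon^q\big(1+\tfrac{\varepsilon^2}2\|II_X(u,\cdot)\|^2+O(\varepsilon^3)\big)\,du, \tag{5}$$

$$(I-P_X)P_Yw=\varepsilon\, II_X(u,w)+O(\varepsilon^2). \tag{6}$$

The remainder in (4) is orthogonal to $T_X$. Here and below, the norms of $II_X$ and $II_X(u,\cdot)$ are Hilbert–Schmidt norms.

### Local Functions

Let $\varphi(X)=\varphi_{\mathbb X}(X)$ be defined on every manifold of the model and uniformly bounded. Call $\varphi$ **$r$-local**, for a given kind of observation, if for each $\eta>0$ there is a measurable kernel $h(X,Y_1,\dots,Y_r)$ with the following properties:

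- It depends only on the observations at these $r+1$ points.
- It is bounded independently of $\mathbb X$, $V$ and $p$.
- It vanishes unless $\|Y_i-X\|\le1/8$ for all $i$.
- For all $\mathbb X$ and all $X\in\mathbb X$,

$$\Big|\int_{\mathbb X^r}h(X,Y_1,\dots,Y_r)\,dY_1\cdots dY_r-\varphi(X)\Big|\le\eta.$$

Linear combinations and uniform limits of $r$-local functions are $r$-local. Multiplying kernels shows that the product of an $r$-local and an $r'$-local function is $(r+r')$-local.

**Lemma 2.** Under O1, the constant $1$ and the function $a(X)=2\|II_X\|^2-\|H_X\|^2$ are 1-local.

Consequently, an $r$-local function is also $(r+1)$-local. The function $a$ is the coefficient found by Karp and Pinsky (1989).

**Lemma 3.** Let $\varphi$ be $r$-local, $r\ge1$, and let $T=\int_{\mathbb X}\varphi\,dX$. For each $\delta>0$ there is an estimator with

$$P\big(|\hat T-T|>\delta V\big)\le C_\delta\Big(\frac1N+\frac{V^r}{N^{r+1}}\Big).$$

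### Invariant Polynomials

For symmetric $q\times q$ matrices $S,A$, write $\langle S,A\rangle=\operatorname{tr}(SA)$. With $O$ a Haar-distributed orthogonal matrix, put

$$\Psi_{d,A}(S)=\mathbb E\,\langle S,OAO^T\rangle^d,\qquad \mathcal R_{d,\rho}=\operatorname{Span}\{\Psi_{d,A}:\operatorname{rank}A\le\rho\}.$$

Also put $g_l(S)=\mathbb E\langle Su,u\rangle^l$, where $u$ is standard Gaussian in $\mathbb R^q$.

**Lemma 4.** Let $1\le\rho\le q$.

1. $\sigma_\rho\in\mathcal R_{\rho,\rho}$. Every orthogonally invariant homogeneous polynomial of degree $d$ belongs to $\mathcal R_{d,q}$.
2. $g_{l_1}\cdots g_{l_\rho}\in\mathcal R_{l_1+\dots+l_\rho,\,\rho}$.
3. $\mathcal R_{d,\rho}$ is spanned by the $\Psi_{d,A}$ with $A$ positive semidefinite of rank $\rho$.
4. If $\rho\le2r$, then $\mathcal R_{d,\rho}$ lies in the span of the $\Psi_{d,A}$ with

$$A=\tfrac12\sum_{i=1}^r(v_iw_i^T+w_iv_i^T),\qquad v_i,w_i\in\mathbb R^q. \tag{7}$$

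**Lemma 5.** Put $a(S)=2\operatorname{tr}S^2-(\operatorname{tr}S)^2$. Then $\sigma_{2j}$ is a linear combination of products

$$a^i\,g_{l_1}\cdots g_{l_\rho},\qquad 2i+l_1+\dots+l_\rho=2j,\qquad i+\rho\le j.$$

For example, $8\sigma_2=g_2-3a$ and $192\sigma_4=15a^2+6ag_2-12g_2^2+12g_1g_3-g_4$.

### Curvature Kernels

Extend $II_X$ linearly to symmetric tensors by $II_X(uu^T)=II_X(u,u)$. Let $O:\mathbb R^q\to T_X$ be a uniformly distributed linear isometry. For even $d$, put

$$\Phi_{d,A}(X)=\mathbb E\,\|II_X(OAO^T)\|^d.$$

**Lemma 6.** Let $A$ have the form (7). Under O2, $\Phi_{d,A}$ is $r$-local for every even $d$. Under O3, $\Psi_{d,A}(S_X)$ is $r$-local for every $d$.

**Lemma 7.** Let $A$ be positive semidefinite of rank $\rho\ge1$, and let $d$ be even. Under O1, $\Phi_{d,A}$ is $(\rho+1)$-local.

The kernels constructed for Lemmas 2 and 7 depend only on distances.

### Determinantal Operators

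Let $\partial_B=(\partial/\partial B_{ik})$. Its entries commute, so its minors are differential operators with constant coefficients. Let $\mathcal D_s$ be the sum of its principal minors of size $s$.

**Lemma 8.** Let $2m\le s\le q+1$, and let $F$ be smooth with compact support. Then every minor of $\partial_B$ of size $s$ annihilates $\det B\cdot Z_m(B,F)$, as a distribution on $\{\det B>0\}$.

**Lemma 9.** For $1\le l\le q$, the function $w_l(B)=\det B\cdot W_l(E_B)$ is smooth on $\{\det B>0\}$, and $\mathcal D_{l+1}w_l(I)>0$.

## Proof of Main Theorems

*Proof of Theorem 4.* Put $s=l+1$. By Lemma 9 there is a smooth function $\beta\ge0$, compactly supported near $I$, with $\int\beta\,\mathcal D_sw_l\,dB>0$. Define

$$\nu(dB)=(-1)^s\det B\cdot\mathcal D_s\beta(B)\,dB.$$

Integration by parts gives $\int W_l(E_B)\,\nu(dB)=\int\beta\,\mathcal D_sw_l\,dB>0$.

If $m\le\lceil l/2\rceil$, then $2m\le s$. Lemma 8 gives $\int Z_m(B,F)\,\nu(dB)=0$ for smooth compactly supported $F$. This expression is the integral of $F$ against a finite signed measure, so that measure is zero. The identity therefore holds for all bounded Borel $F$. ∎

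*Proof of the upper bounds in Theorems 1–3.* By Lemma 3, it suffices to show that each integrand is $r$-local for the appropriate $r$.

Since $\langle S_\xi,A\rangle=\langle II_X(A),\xi\rangle$ is Gaussian,

$$\mathbb E\,\Psi_{2j,A}(S_\xi)=(2j-1)!!\;\Phi_{2j,A}(X). \tag{8}$$

By Lemma 4(1) and 4(4), $\sigma_{2j}$ is a combination of polynomials $\Psi_{2j,A}$ with $A$ of the form (7) and $r=j$. By (8) and Lemma 6, the integrand in (1) is $j$-local under O2. This gives the upper bound of Theorem 1.

The same two parts of Lemma 4, with the second statement of Lemma 6, show that $\sigma_l(S_X)$ is $\lceil l/2\rceil$-local under O3. They also show that every symmetric polynomial of the principal curvatures is $\lceil q/2\rceil$-local. These curvatures lie in $[-1,1]$, and symmetric polynomials approximate continuous symmetric functions uniformly on $[-1,1]^q$. This gives the upper bounds of Theorem 2.

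Under O1, apply Lemma 4(1) and 4(3) with $\rho=2j$. By (8) and Lemma 7, the integrand in (1) is $(2j+1)$-local in every codimension.

Finally, let $p=q+1$. The integrand is $(2j-1)!!\,\sigma_{2j}(S)$, where $S$ is the shape operator for either unit normal. Consider one product in Lemma 5.

- The factor $a^i$ is $i$-local by Lemma 2.
- If $\rho\ge1$, the remaining factor belongs to $\mathcal R_{2j-2i,\rho}$ by Lemma 4(2). Its degree is even, and $\Psi_{d,A}(S)=\Phi_{d,A}(X)$ for even $d$ in codimension one. By Lemmas 4(3) and 7, this factor is $(\rho+1)$-local.

Since $i+\rho+1\le j+1$, the integrand is $(j+1)$-local. This gives the remaining upper bound of Theorem 3. ∎

*Proof of the lower bounds in Theorems 1–3.* It suffices to treat Theorem 2. Indeed, a hypersurface in $\mathbb R^{q+1}\subset\mathbb R^p$ has $K_{2j}=(2j-1)!!\,W_{2j}$, and the observations O1 and O2 are functions of O3.

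Fix $l$ and put $r=\lceil l/2\rceil$. Below, $C$ depends only on $q$, and limits are taken as $V\to\infty$ with $\delta$ fixed.

**First step: two random manifolds.** Take $\nu=\nu_+-\nu_-$ from Theorem 4. Its ellipsoids form a compact family. After a common dilation, which preserves the conclusions of that theorem, they satisfy M2 and M3. The case $m=1$, $F=1$ gives

$$v:=\int\operatorname{vol}E_B\,d\nu_+=\int\operatorname{vol}E_B\,d\nu_-.$$

Put $b=\int W_l(E_B)\,d\nu>0$ and $\kappa=8\delta V/b$. Choose $\delta_0$ so that $\kappa v\le V/8$.

Draw matrices from a Poisson process with intensity $\kappa\nu_\pm$. Translate the corresponding ellipsoids by independent uniform points of a cube of side $R=V^3$. Far from the cube, add a fixed union of well-separated spheres that satisfies M2 and M3 and has volume in $[V/2,5V/8]$. Call the result $\mathbb X_\pm$.

With probability $1-o(1)$, the solid ellipsoids are at mutual distances greater than 2, and their boundaries have total volume at most $V/4$. Then $\mathbb X_\pm$ belongs to the model.

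Define $W_l(\mathbb X_\pm)$ in all cases as the sum over the ellipsoids and spheres. The two means differ by $\kappa b=8\delta V$, and the variances are at most $C\kappa=o(V^2)$.

Suppose an estimator has accuracy $\delta V$ with probability $3/4$ throughout the model. Comparing it with the midpoint of the two means gives a test whose two error probabilities are at most $1/4+o(1)$. The two laws of the sample must then have total variation distance at least $1/2-o(1)$. We show that this fails for

$$N=\big\lfloor c\,\delta^{-1/(r+1)}V^{r/(r+1)}\big\rfloor$$

when $c$ is small. Smaller samples are then excluded too, since an estimator may ignore observations.

**Second step: a more informative observation.** Sample from $\mathbb X_\pm$ a Poisson process with intensity $\lambda=4N/V$ per unit volume. For large $V$ we have $\lambda\le1$. The expected number of points is at least $2N$, so there are at least $N$ points with probability $1-o(1)$. A random ordered choice of $N$ of them is an independent uniform sample. It is therefore enough to compare the two Poisson samples.

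Reveal, in addition, which points lie on the same ellipsoid, and order each nonempty group at random. A group of $m$ points is described by its first point and its *shape*

$$(z_2-z_1,\dots,z_m-z_1;\ n(z_1),\dots,n(z_m)).$$

Given the positions of the points relative to the center of their ellipsoid, the first point is uniform on a bounded translate of the cube. We may replace all first points by independent uniform points of the cube itself. The cost in total variation is at most $C\kappa/R=o(1)$. The points on the fixed spheres have the same law in both cases. Only the shapes remain to be compared.

**Third step: comparison of shapes.** The shapes form a Poisson process. On groups of size $m\ge1$, its intensity measure assigns to a function $F$ the value

$$\kappa\,\frac{\lambda^m}{m!}\int e^{-\lambda\operatorname{vol}E_B}\,Z_m(B,F)\,\nu_\pm(dB).$$

Expand the exponential. We have $(\operatorname{vol}E_B)^iZ_m(B,F)=Z_{m+i}(B,F)$, where $F$ ignores the added points. By Theorem 4, the terms with $m+i\le r$ agree for $\nu_+$ and $\nu_-$. The difference of the two intensity measures therefore has norm at most

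$$C\kappa\sum_{m+i>r}\frac{(C\lambda)^{m+i}}{m!\,i!}\le C'\kappa\lambda^{r+1}\le C''\,\frac{\delta N^{r+1}}{V^r}\le C''c^{r+1}.$$

Two Poisson processes can be coupled to differ with probability at most this norm. Choosing $c$ with $C''c^{r+1}\le1/4$ gives the contradiction. ∎

*Proof of Corollary 1.* Put $j=q/2$. If $N/V^{j/(j+1)}\to\infty$, the bound of Lemma 3 with $r=j$ tends to zero for every fixed $\delta$. Letting $\delta$ decrease slowly enough gives consistency.

Otherwise, $N/V^{j/(j+1)}$ is bounded along a subsequence. Along it, the lower bound of Theorem 1 exceeds $N$ for some fixed $\delta>0$. ∎

*Proof of Corollary 2.* The first statement is Theorem 3 with $j=q/2$. By M3 and M4, a ball of radius $1/8$ centered on $\mathbb X$ has probability at most $C/V$. So the probability that some sample point has at least $j+2$ neighbors is at most

$$CN^{j+3}/V^{j+2}=O(V^{-1/(j+2)}).$$

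Outside this event, every local covariance matrix has rank at most $j+1<q$. ∎

## Conclusion

Curvature integrals and the Euler characteristic per unit volume can be estimated from samples that leave almost every neighborhood empty. With tangent spaces or normals, the threshold is determined exactly in every dimension. An integral of order $l$ becomes estimable when points with $\lceil l/2\rceil$ neighbors become numerous.

Two questions remain open here. For observations of points only, the bounds do not meet: they differ by one neighbor for hypersurfaces and by about a factor of two in the number of neighbors for arbitrary codimension. Also, the lower bounds use disconnected manifolds, as does the bound of Balakrishnan *et al.* (2013). We have not proved them for the subclass of connected manifolds.

## Appendix A. Formulas from Differential and Convex Geometry

### Gauss–Bonnet Formula

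For a closed submanifold of even dimension $q$, the formula of Allendoerfer (1940) and Fenchel (1940) can be written as

$$\chi(\mathbb X)=(2\pi)^{-q/2}\int_{\mathbb X}\mathbb E\det S_\xi\,dX.$$

For $\mathbb X=\partial\Omega\subset\mathbb R^{q+1}$ and any $q$, the Gauss map has degree $\chi(\Omega)$. Hence $W_q=\operatorname{vol}(S^q)\,\chi(\Omega)$.

### Kubota Formula

For a smooth convex body $\Omega\subset\mathbb R^{q+1}$,

$$W_l(\partial\Omega)=c_{q,l}\,\mathbb E\operatorname{vol}_{q-l}(\Omega|U),\qquad c_{q,l}>0. \tag{9}$$

Here $\Omega|U$ is the orthogonal projection onto a uniformly distributed subspace $U$ of dimension $q-l$, and $\operatorname{vol}_0=1$ (Schneider, 2014, Section 5.3).

## Appendix B. Proofs of the Lemmas

### Local Linearization

*Proof of Lemma 1.* We have $II_X=D^2f_X(0)$, so (4) is Taylor's formula. Put $L=Df_X(\varepsilon u)=\varepsilon II_X(u,\cdot)+O(\varepsilon^2)$. The Jacobian of the graph is $\det(I+L^TL)^{1/2}$, which gives (5).

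The space $T_Y$ is the graph of $L$. The component of $P_Yw$ orthogonal to $T_X$ is therefore $L(I+L^TL)^{-1}w$, which gives (6). ∎

### Local Functions

*Proof of Lemma 2.* Let $\omega$ be smooth with compact support. Put

$$m_0=\int_{\mathbb R^q}\omega(\|u\|^2)\,du,\qquad m_2=\int_{\mathbb R^q}\omega(\|u\|^2)\|u\|^2\,du.$$

By (4) and (5), the integral $\varepsilon^{-q}\int_{\mathbb X}\omega(\|Y-X\|^2/\varepsilon^2)\,dY$ equals

$$m_0+\varepsilon^2\int\Big(\tfrac14\omega'(\|u\|^2)\|II_X(u,u)\|^2+\tfrac12\omega(\|u\|^2)\|II_X(u,\cdot)\|^2\Big)du+O(\varepsilon^3).$$

On the unit sphere, the two squared norms involving $II_X$ have averages

$$\frac{2\|II_X\|^2+\|H_X\|^2}{q(q+2)}\qquad\text{and}\qquad\frac{\|II_X\|^2}{q}.$$

Radial integration by parts gives $\int\omega'(\|u\|^2)\|u\|^4du=-(q+2)m_2/2$. The expansion is thus

$$m_0+\varepsilon^2\,\frac{m_2}{8q}\,a(X)+O(\varepsilon^3).$$

For the constant function, take $m_0=1$. For $a$, take $m_0=0$ and $m_2=8q$, and divide the kernel by $\varepsilon^2$. In each case, fix $\varepsilon$ small enough for the given $\eta$. ∎

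*Proof of Lemma 3.* We may assume $N\ge r+1$. Take a kernel $h$ with accuracy $\eta$, and form $r+1$ disjoint groups of $k=\lfloor N/(r+1)\rfloor$ observations. Let $U$ be the average of $V^rh$ over all tuples with one observation from each group. With $\theta=V/\operatorname{vol}\mathbb X\in[1,2]$,

$$\big|\mathbb EU-\theta^{r+1}T/V\big|\le2^{r+1}\eta.$$

Disjoint tuples are independent. The proportion of pairs of tuples sharing exactly $i\ge1$ observations is at most $Ck^{-i}$. If both kernels are nonzero, the $2r+2-i$ points involved are joined by a fixed spanning tree with edges of length at most $1/8$. This event has probability at most $(C/V)^{2r+1-i}$.

The covariance of the two terms is at most the expectation of their product, hence at most $C_\eta V^{i-1}$. Therefore

$$\operatorname{Var}U\le C_\eta\sum_{i=1}^{r+1}\frac{V^{i-1}}{k^i}\le C'_\eta\Big(\frac1N+\frac{V^r}{N^{r+1}}\Big).$$

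Apply the same construction to the 1-local function $1$. It gives a statistic with mean within $4\eta$ of $\theta$ and with the same variance bound. Let $\hat\theta$ be its truncation to $[1,2]$, and put $\hat T=VU/\hat\theta^{\,r+1}$. Since $T/V$ is bounded, the claim follows from Chebyshev's inequality when $\eta$ is small enough in terms of $\delta$. ∎

### Invariant Polynomials

*Proof of Lemma 4.* Let $\mathcal S_\rho$ be the space of symmetric matrices supported in the upper left $\rho\times\rho$ block. Every symmetric matrix of rank at most $\rho$ is orthogonally conjugate to an element of $\mathcal S_\rho$.

(1) Powers of linear forms span all homogeneous polynomials of a given degree. So every homogeneous polynomial of degree $d$ in this block of $S$ is a combination of the $\langle S,A\rangle^d$ with $A\in\mathcal S_\rho$. Its orthogonal average lies in $\mathcal R_{d,\rho}$. The determinant of the block has average $\sigma_\rho(S)/\binom q\rho$, which proves the first claim. The case $\rho=q$ proves the second.

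(2) Let $u_1,\dots,u_\rho$ be independent standard Gaussian vectors, and let $d=\sum l_i$. By rotation invariance, $\mathbb E\langle S,\sum t_iu_iu_i^T\rangle^d$ belongs to the finite-dimensional space $\mathcal R_{d,\rho}$ for every $t$. So does its coefficient of $\prod t_i^{l_i}$, which is a positive multiple of $\prod g_{l_i}$.

(3) The map $A\mapsto\Psi_{d,A}$ is polynomial. A linear functional that vanishes on its values over a nonempty open subset of $\mathcal S_\rho$ vanishes on all its values over $\mathcal S_\rho$. Hence the values over any such subset span $\mathcal R_{d,\rho}$. Take the subset of positive definite blocks.

(4) Take instead the nondegenerate blocks with at most $r$ positive and at most $r$ negative eigenvalues. This open set is nonempty because $\rho\le2r$. Its elements can be written as $\sum_{i=1}^r(x_ix_i^T-y_iy_i^T)$. This has the form (7) with $v_i=x_i+y_i$ and $w_i=x_i-y_i$. ∎

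*Proof of Lemma 5.* For small $t$, Gaussian integration gives

$$\det(I-2tS)=\Big(1+\sum_{l\ge1}g_l(S)\,t^l/l!\Big)^{-2}.$$

So $\sigma_{2j}$ is a combination of products of the $g_l$ whose indices sum to $2j$. Since $g_1=\operatorname{tr}S$ and $g_2=(\operatorname{tr}S)^2+2\operatorname{tr}S^2$, we have $g_1^2=(g_2-a)/2$.

Use this identity until each product contains at most one factor $g_1$. If one remains, parity forces another factor of odd degree at least 3. All other factors have degree at least 2. The average degree of a factor is thus at least 2, so there are at most $j$ factors. ∎

### Curvature Kernels

*Proof of Lemma 6.* Let $\omega_i$ be a continuous probability density on $\mathbb R^q$ supported near $v_i$. When all $\|Y_i-X\|\le1/8$, put

$$h=\mathbb E\Big[\prod_{i=1}^r\varepsilon^{-q}\omega_i\Big(\frac{O^T(Y_i-X)}{\varepsilon}\Big)\cdot\Big\|\frac1\varepsilon\sum_{i=1}^r(I-P_X)P_{Y_i}Ow_i\Big\|^d\Big],$$

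and put $h=0$ otherwise. The expectation is over the isometry $O:\mathbb R^q\to T_X$, so $h$ is a function of the observations O2.

For fixed $O$, substitute $Y_i=X+\varepsilon Ou_i+f_X(\varepsilon Ou_i)$. By (5) and (6),

$$\int h\,dY_1\cdots dY_r=\mathbb E\int\prod_i\omega_i(u_i)\,\Big\|\sum_iII_X(Ou_i,Ow_i)\Big\|^ddu_1\cdots du_r+O(\varepsilon).$$

As the supports shrink to the points $v_i$, the main term converges uniformly to $\Phi_{d,A}(X)$. Choose the supports first and $\varepsilon$ afterwards.

Under O3, replace the norm in $h$ by the scalar product with $-n(X)$, and use $S_X=-\langle II_X,n(X)\rangle$. ∎

*Proof of Lemma 7.* For $u=(u_1,\dots,u_\rho)$ put

$$A(u)=\Big(\sum_iu_i\Big)\Big(\sum_iu_i\Big)^T+\sum_iu_iu_i^T.$$

If $U$ has columns $u_i$, then $A(u)=U(I+\mathbf 1\mathbf 1^T)U^T$. Hence $A=A(v)$ for some linearly independent $v_1,\dots,v_\rho$.

Choose a smooth function $\omega\ge0$, supported near the Gram matrix of $v$, with $\int_{(\mathbb R^q)^\rho}\omega(\operatorname{Gram}u)\,du=1$. On its support, $\|II_X(A(u))\|^2/4\le s_0$ for some $s_0$ that is uniform over the model.

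We need a smooth function $\psi$ on $[0,\infty)$, with bounded support, such that

$$\int_{\mathbb R^q}\psi(\|t\|^2+s)\,dt=(4s)^{d/2},\qquad 0\le s\le s_0. \tag{10}$$

Extend the right side to a smooth compactly supported function $\gamma$. For $q=2k$, polar coordinates in each coordinate plane show that $\psi_{2k}=(-1/\pi)^k\gamma^{(k)}$ satisfies (10). For $q=2k-1$, take $\psi(s)=\int_{\mathbb R}\psi_{2k}(s+x^2)\,dx$.

Given $Y_0,\dots,Y_\rho$, put $z_i=(Y_i-X)/\varepsilon$ and

$$h=\varepsilon^{-q(\rho+2)}\,\omega\big(\operatorname{Gram}(z_1,\dots,z_\rho)\big)\,\psi\big(\|z_0+\dots+z_\rho\|^2/\varepsilon^2\big).$$

This kernel depends only on distances. On its support all $z_i$ are bounded, so it has the required support for small $\varepsilon$.

Use the coordinates $u_i$ of Lemma 1 and substitute $u_0=-\sum_{i\ge1}u_i+\varepsilon t$. The vector $t$ is bounded on the support of $h$. By (4),

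$$\operatorname{Gram}(z_1,\dots,z_\rho)=\operatorname{Gram}u+O(\varepsilon^2),$$

$$\|z_0+\dots+z_\rho\|^2/\varepsilon^2=\|t\|^2+\tfrac14\|II_X(A(u))\|^2+O(\varepsilon).$$

By (5), the volume element is $\varepsilon^{q(\rho+2)}(1+O(\varepsilon^2))\,dt\,du$. Integrating over $t$ with (10), we get

$$\int h\,dY_0\cdots dY_\rho=\int\omega(\operatorname{Gram}u)\,\|II_X(A(u))\|^d\,du+O(\varepsilon).$$

The probability measure $\omega(\operatorname{Gram}u)\,du$ is rotation invariant. As the support of $\omega$ shrinks, it converges weakly to the law of $(Ov_1,\dots,Ov_\rho)$. The integrands are uniformly Lipschitz on a common bounded set, so the main term converges uniformly to $\Phi_{d,A}(X)$. Choose $\omega$ first and $\varepsilon$ afterwards. ∎

### Determinantal Operators

*Proof of Lemma 8.* Let $\zeta_k$ be smooth probability densities supported in $(1/2,3/2)$ and concentrating at 1. By the coarea formula, the surface measure of $E_B$ is the weak limit of

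$$\zeta_k(\|y\|)\,\frac{\|B^Ty\|}{\|y\|}\,dz,\qquad y=Bz.$$

Extend the normal off $E_B$ as $B^Ty/\|B^Ty\|$. Substituting these expressions in (3) defines functions $Z_m^{(k)}(B,F)$ that converge to $Z_m(B,F)$ locally uniformly in $B$. It suffices to prove the claim for them.

Change variables to $t=Bz_1$ and $u_i=z_i-z_1$ for $i\ge2$. Put $u_1=0$ and $y_i=t+Bu_i$. Then

$$\det B\cdot Z_m^{(k)}(B,F)=\int G_{t,u}(B)\,dt\,du_2\cdots du_m,$$

where

$$G_{t,u}(B)=F\Big(u_2,\dots,u_m;\frac{B^Ty_1}{\|B^Ty_1\|},\dots,\frac{B^Ty_m}{\|B^Ty_m\|}\Big)\prod_{i=1}^m\zeta_k(\|y_i\|)\frac{\|B^Ty_i\|}{\|y_i\|}.$$

This function is smooth, because it vanishes when some $y_i$ is near zero. Its support in $(t,u)$ is compact, locally uniformly in $B$. We may therefore differentiate under the integral and fix $(t,u)$.

Multiplying $B$ on the right by a constant orthogonal matrix preserves the span of the minors of $\partial_B$ of size $s$. After such a change of variables, write $B=(B',B'')$, where $B'$ has $m-1$ columns and all the vectors $Bu_i$ depend only on $B'$. Then $Y=(y_1,\dots,y_m)$ also depends only on $B'$.

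For fixed $B'$, the function $G_{t,u}$ depends on $B''$ only through $M=Y^TB''$, a matrix with $m$ rows. On such functions, $\partial_{B''}=Y\partial_M$. By the Cauchy–Binet formula, every minor of $\partial_{B''}$ of size greater than $m$ annihilates $G_{t,u}$. This holds identically in $(B',B'')$.

A minor of $\partial_B$ of size $s\ge2m$ uses at least $s-(m-1)\ge m+1$ columns of $\partial_{B''}$. Expand it along those columns by Laplace's formula. Each term is an operator in $B'$ composed with a minor of $\partial_{B''}$ of size greater than $m$. Applying the latter first gives zero. ∎

*Proof of Lemma 9.* Put $s=l+1$, and write $J(M)=\det(M^TM)^{1/2}$ for a matrix $M$ with independent columns. Let $(\Gamma,\Gamma')$ be a Haar-distributed orthogonal matrix of size $q+1$, where $\Gamma$ has $s$ columns and $\Gamma'$ has $q-l$ columns.

The solid bounded by $E_B$ is the image of the unit ball under $B^{-1}$. The volume of its projection onto the span of $\Gamma'$ is a constant multiple of $J(B^{-T}\Gamma')$. Jacobi's identity for complementary minors, applied to $B^TB$ in the basis $(\Gamma,\Gamma')$, gives

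$$\det B\cdot J(B^{-T}\Gamma')=J(B\Gamma).$$

By (9), $w_l(B)=c'\,\mathbb EJ(B\Gamma)$ with $c'>0$. This function is smooth. The formula expresses the known duality between the intrinsic volumes of an ellipsoid and of its polar (Kabluchko and Zaporozhets, 2016).

Fix $\Gamma$ and put $M=B\Gamma$. On functions of $M$ we have $\partial_B=\partial_M\Gamma^T$. For a set $\alpha$ of $s$ row indices, the corresponding principal minor of $\partial_B$ is thus $\det(\partial_{M_\alpha})\det(\Gamma_\alpha)$. Summing over $\alpha$ by Cauchy–Binet gives $\mathcal D_s=\det(\Gamma^T\partial_M)$.

Now substitute $M=\Gamma Q$, with $Q$ an $s\times s$ matrix near $I$. Then $\partial_Q=\Gamma^T\partial_M$ and $J(\Gamma Q)=\det Q$. Hence

$$\mathcal D_sJ(B\Gamma)\big|_{B=I}=\det(\partial_Q)\det Q=s!.$$

Taking the expectation gives $\mathcal D_sw_l(I)=c's!>0$. ∎
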